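\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\dist}{dist}

\title{Estimating the volume of an $r$-convex support under an unknown Lipschitz density: the minimax exponent is $3/(d+2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of size $n$ is drawn from an unknown density whose support $S\subset[0,1]^d$, $d\geq2$, is $r$-convex. On $S$, the density is bounded away from zero and infinity and is Lipschitz, or H\"older of order $s>(d-1)/(d+2)$. We construct an estimator of the volume of $S$ with mean absolute error $O(n^{-3/(d+2)})$. It requires no smoothness of the boundary and no knowledge of $r$ or of the bounds on the density. When the constants of the model are not too restrictive, we prove that this rate is minimax for $d\geq3$, and minimax within a factor $(\log n)^{1/4}$ for $d=2$. The lower bound holds even for densities that are constant on each of two well separated components. Hence no smoothness assumption on the density restores the rate $n^{-(d+3)/(2d+2)}$ of uniform sampling. The main tool is a family of kernels obtained as polar bodies of Voronoi cells.
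\end{abstract}

\section{Introduction}

The extent of occurrence of a species enters an assessment of extinction risk mainly through one number, its area. This number has to be inferred from recorded locations, and two difficulties arise together. The range may be far from convex, with separate patches and narrow corridors. Moreover, the records are not uniformly distributed over it, because abundance and sampling effort vary from place to place.

Rodr\'iguez-Casal and Saavedra-Nieves (2019) addressed both difficulties for the reconstruction of the range. They model it as the $r$-convex support $S\subset\R^d$ of an unknown density that is Lipschitz and bounded from below on $S$. Their estimator is the $r$-convex hull of the sample, with a radius selected from the data. Their theory also asks that a ball roll inside $S$, but its radius $\lambda$ may be arbitrarily small. They close by raising the problem of estimating the area, noting that the area of the hull is not rate-optimal.

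Volume estimation is well understood for uniform samples. The volume of a hull typically has an error of order $n^{-2/(d+1)}$. It can be improved by counting the points of a second sample that fall outside the hull; see Korostelev and Tsybakov (1993) and Gayraud (1997) for sample splitting methods of this kind. The optimal rate is $n^{-(d+3)/(2d+2)}$ for convex sets (Gayraud, 1997; Baldin and Rei\ss, 2016). Arias-Castro et al.\ (2019) obtained the same rate when a ball of fixed radius rolls on both sides of the boundary. Baldin (2017) studied a related correction for $r$-convex sets under a constant intensity.

For non-uniform samples, each point outside the hull must be weighted by the inverse of the density. Gayraud (1997) used a kernel estimator for this purpose, and Arias-Castro et al.\ (2019) suggested adapting her method to their setting. An $r$-convex set, however, may have arbitrarily thin parts. There the number of observations measures only the product of density and thickness, and an ordinary kernel cannot separate the two factors. To our knowledge, the optimal rate in this model was not known.

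The aim of this paper is to determine it. For $r$-convex supports in the unit cube and Lipschitz densities bounded above and below, we construct an estimator with error of order
$$n^{-3/(d+2)}.$$
It uses neither $r$ nor the constants that bound the density. If these constants leave enough room, no estimator has a better rate when $d\geq3$. In the plane our error bound is $n^{-3/4}$, and at most a factor $(\log n)^{1/4}$ could be gained. For every $d\geq2$,
$$\frac{2}{d+1}<\frac{3}{d+2}<\frac{d+3}{2d+2}.$$
We also check that the last exponent remains attainable for uniform samples on arbitrary $r$-convex sets, with $r$ known. The loss is therefore due to not knowing the density, and it persists however smooth the density is.

The estimator rests on a geometric observation. Take the Voronoi cell of a point $z$ with respect to a first sample, enlarge it slightly, and form its polar body, scaled by a factor of order $\tau$. Unless $z\in S$ lies within distance of order $\tau$ from the boundary, this body, centred at $z$, is contained in $S$, whatever the shape of $S$. It can therefore be used to measure the density at $z$. A Voronoi cell has mean volume of order $1/n$, so its polar body is large. This gives a bias of order $\tau$ and a variance of order $n^{-3}\tau^{-d}$, which balance at $\tau=n^{-3/(d+2)}$.

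Several ingredients come from elsewhere. Voronoi cells were used to recover normal directions by Amenta and Bern (1999), and the reciprocity between the volumes of polar bodies was used in polytope approximation by Arya et al.\ (2012). Our overlap bound is a version of the engulfing property of sections of convex functions (Guti\'errez and Huang, 2000), and our exchangeability argument is in the spirit of Efron (1965). Correcting a pilot estimator by a quadratic statistic is classical (Bickel and Ritov, 1988; Birg\'e and Massart, 1995). So are lower bounds by moment matching (Lepski et al., 1999; Wu and Yang, 2019).

Section \ref{tools} introduces the model and the polar bodies. The estimator is defined in Section \ref{estimator}, and the upper and lower bounds are stated in Section \ref{rates}. Section \ref{con} contains conclusions and open problems. Proofs are given in Section \ref{proofs}, and three auxiliary lemmas in Section \ref{aux}.

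\section{Mathematical tools}\label{tools}

Throughout, $d\geq2$, $m=d-1$ and $\mu$ is Lebesgue measure on $\R^d$. The open and closed balls with centre $c$ and radius $r$ are $B_r(c)$ and $B_r[c]$.

\subsection{About the geometric assumptions on $S$}

\begin{definition}
The $r$-convex hull $C_r(A)$ of $A\subset\R^d$ is the complement of the union of all open balls of radius $r$ that do not meet $A$. A closed set $S$ is $r$-convex if $C_r(S)=S$.
\end{definition}

An $r$-convex set is $r'$-convex for all $r'<r$, so we take $r\leq1$. Such a set may have corners, cusps and any number of components. Our upper bound needs nothing more. The lower bound will also hold under the stronger condition used by Rodr\'iguez-Casal and Saavedra-Nieves (2019):
\begin{itemize}
\item[($R$)] For some $\lambda>0$, every point of $\partial S$ belongs to a closed ball of radius $r$ whose interior misses $S$, and to a closed ball of radius $\lambda$ contained in $S$.
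\end{itemize}
The first half of ($R$) holds for every compact $r$-convex set (Cuevas et al., 2012).

\subsection{About the regularity of $f$ and the minimax risk}

\begin{definition}
Let $r,s\in(0,1]$ and $0<f_0<L$. The class $\mathcal F=\mathcal F(r,s,f_0,L)$ consists of the probability densities $f$ whose support $S\subset[0,1]^d$ is $r$-convex and which satisfy
$$f_0\leq f(z)\leq L,\qquad |f(z)-f(z')|\leq L\|z-z'\|^s\qquad\text{for all }z,z'\in S.$$
\end{definition}

The Lipschitz case is $s=1$. We observe $n$ independent points from the distribution $P$ with density $f$. The minimax risk is
$$\mathcal R_n=\inf_{\tilde\mu_n}\sup_{f\in\mathcal F}\E|\tilde\mu_n-\mu(S)|,$$
where the infimum runs over all estimators.

\subsection{About Voronoi cells and their polar bodies}

Let $\X$ be a nonempty finite subset of $S$ and let $D=[-2,3]^d$. For $z\in\R^d$, put
$$\psi_z(c)=\|c-z\|^2-\dist(c,\X)^2=\max_{X\in\X}\big(\|c-z\|^2-\|c-X\|^2\big).$$
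This is a maximum of affine functions of $c$, so it is convex in $c$.

\begin{definition}
For $z\in[0,1]^d$ and $0\leq\tau\leq1$, let $V_\tau(z)=\{c\in D:\psi_z(c)\leq\tau\}$. For $\tau>0$, let
\begin{align*}
K_\tau(z)&=\{u\in\R^d:|\langle u,c-z\rangle|\leq\tau/8\text{ for all }c\in V_\tau(z)\},\\
G_\tau&=\Big\{z\in[0,1]^d:\min_{c\in D}\psi_z(c)\leq-\tau\Big\}.
\end{align*}
\end{definition}

Thus $V_0(z)$ is the Voronoi cell of $z$ in $\X\cup\{z\}$, restricted to $D$. The set $K_\tau(z)$ is a scaled and symmetrized polar body of the enlarged cell $V_\tau(z)$. None of these sets depends on $r$.

\begin{proposition}\label{polar}
Let $S\subset[0,1]^d$ be $r$-convex, let $\X\subset S$ be finite and nonempty, and let $0<\tau\leq1$.
\begin{itemize}
\item[(a)] $K_\tau(z)\subset B_{\sqrt\tau/8}[0]$. If $z\in S$ and $\dist(z,S^c)>\tau/(8r)$, then $z+K_\tau(z)\subset S$.
\item[(b)] If $z\in G_\tau$, then $\mu(V_\tau(z))\leq2^d\mu(V_0(z))$ and $\mu(K_\tau(z))\geq c_d\tau^d/\mu(V_0(z))$, where $c_d>0$ depends only on $d$.
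\item[(c)] For every $z'\in\R^d$,
$$\int_{[0,1]^d}\frac{\I\{z'\in z+K_\tau(z)\}}{\mu(K_\tau(z))}\,dz\leq25^d.$$
\item[(d)] If $\X$ is a sample of size $N$ from $P$, then $\E\int\mu(V_0(z))\,dP(z)=5^d/(N+1)$.
\end{itemize}
\end{proposition}

\section{A new volume estimator}\label{estimator}

Fix $s$ with $(d-1)/(d+2)<s\leq1$, and put
$$t=n^{-3/(d+2)},\qquad \sigma=\frac{d-1}{d+2},\qquad \eta=\frac{s-\sigma}{8}.$$
Form five disjoint subsamples of size $N=\lfloor n/5\rfloor$. From now on $\X$ is the first of them, and $P_2,\dots,P_5$ are the empirical measures of the others.

\subsection{A preliminary reconstruction of the support}

Instead of selecting one radius, we remove empty balls of all radii, shrinking the small ones more than the large ones. With $\rho(c)=\min\{\dist(c,\X),1\}$, let
\begin{equation}\label{defM}
M=\big\{z\in[0,1]^d:\ \|z-c\|^2<\rho(c)^2-t\rho(c)^{-1/\eta}\text{ for some }c\in D\setminus\X\big\}.
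\end{equation}
We will see that $[0,1]^d\setminus M$ is contained in $S$ up to a set of volume $O(t)$. It remains to estimate $\mu(S\cap M)$.

For a bounded function $\varphi$ and distinct $k,l\in\{2,\dots,5\}$, define
$$H_\tau^{k,l}(\varphi)=\int_{M\cap G_\tau}\varphi(z)\,\frac{P_l(z+K_\tau(z))}{\mu(K_\tau(z))}\,dP_k(z).$$
The ratio estimates $f(z)$, so $H_\tau^{k,l}(\varphi)$ estimates $\int_M\varphi f^2\,d\mu$.

\subsection{A pilot estimator of the density}

Let $b_*$ be the power of $1/2$ in $[t^{1/4},2t^{1/4})$. Consider the partitions of $[0,1]^d$ into dyadic cubes of side $b\in\{1,1/2,\dots,b_*\}$, and put
$$\tau(b)=tb^{-\sigma},\qquad\theta(b)=tb^{m-s-\sigma}.$$

\begin{definition}
A dyadic cube $Q$ of side $b\geq b_*$ is heavy if $P_2(M\cap Q)\geq\theta(b)$. In that case, let
$$\tilde f_Q=H^{2,3}_{\tau(b)}(\I_Q)\big/P_2(M\cap Q).$$
If $Q$ is the smallest heavy cube containing $z$ and $b$ is its side, put $\hat f(z)=\max\{\tilde f_Q,b^\eta\}$. If no heavy cube contains $z$, put $\hat f(z)=1$.
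\end{definition}

In this way the density is averaged over large cubes where $S\cap M$ is thin, and over small cubes where it is thick.

\subsection{The corrected volume}

The identity $2x-x^2=1-(x-1)^2$, applied to $x=f/\hat f$, leads to the estimator
\begin{equation}\label{defest}
\hat\mu_n=1-\mu(M)+2\int_M\hat f^{-1}\,dP_4-H_t^{4,5}(\hat f^{-2}).
\end{equation}
Apart from the data, it depends only on $n$, $d$ and $s$.

\section{Convergence rate and optimality}\label{rates}

\begin{theorem}\label{upper}
Let $d\geq2$ and $(d-1)/(d+2)<s\leq1$. For all $r$, $f_0$ and $L$ there are constants $C$ and $n_0$ such that the estimator (\ref{defest}) satisfies
$$\sup_{f\in\mathcal F(r,s,f_0,L)}\E|\hat\mu_n-\mu(S)|\leq Cn^{-3/(d+2)}\qquad\text{for }n\geq n_0.$$
\end{theorem}

For the lower bound, let $w_n=n^{-3/(d+2)}$ if $d\geq3$ and $w_n=n^{-3/4}(\log n)^{-1/4}$ if $d=2$.

\begin{theorem}\label{lower}
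Let $d\geq2$. There are positive constants $L_d$, $c$ and $n_0$, depending only on $d$, with the following property. Suppose that $r\leq1/16$, $f_0\leq1/2$, $L\geq L_d$, $0<s\leq1$ and $n\geq n_0$. For every estimator $\tilde\mu_n$ there is $f\in\mathcal F(r,s,f_0,L)$ such that
$$\mathbb P\big(|\tilde\mu_n-\mu(S)|\geq cw_n\big)\geq1/3.$$
Moreover, $f$ can be chosen so that $S$ satisfies ($R$) with $\lambda=n^{-2}$, $S$ has two connected components at distance at least $1/4$, and $f$ is constant on each of them.
\end{theorem}

\begin{corollary}\label{minimax}
Let $(d-1)/(d+2)<s\leq1$, $r\leq1/16$, $f_0\leq1/2$ and $L\geq L_d$. If $d\geq3$, then $\mathcal R_n$ is of exact order $n^{-3/(d+2)}$. If $d=2$, then for some $c,C>0$ and all large $n$,
$$cn^{-3/4}(\log n)^{-1/4}\leq\mathcal R_n\leq Cn^{-3/4}.$$
\end{corollary}

\begin{remark}
On their supports, the densities in Theorem \ref{lower} are restrictions of $C^\infty$ functions whose derivatives are bounded independently of $n$. Assuming more smoothness of $f$ therefore cannot improve the exponent. The inner radius $\lambda$, on the other hand, tends to zero. The theorem makes no claim about classes in which $\lambda$ is bounded from below.
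\end{remark}

For comparison, suppose that the sample is uniform and that $r$ is known. Consider the estimator of Arias-Castro et al.\ (2019),
$$\hat\mu_n^{\rm unif}=\mu(C_r(\X))\big/\max\{P_2(C_r(\X)),1/2\}.$$
Proposition \ref{polar} shows that it keeps its rate without an inner rolling ball.

\begin{proposition}\label{uniform}
If $P$ is uniform on an $r$-convex support $S\subset[0,1]^d$, then $\E|\hat\mu_n^{\rm unif}-\mu(S)|\leq Cn^{-(d+3)/(2d+2)}$ for $n\geq5$, where $C$ depends only on $d$ and $r$.
\end{proposition}

\section{Conclusions and open problems}\label{con}

Under the conditions of Corollary \ref{minimax}, the minimax exponent for the volume of an $r$-convex support is $3/(d+2)$. For a planar range it is $3/4$, against $5/6$ for uniform sampling. The lower bound identifies the obstacle. A narrow winding strip cannot be distinguished from one that is on average half as wide and is sampled twice as intensely.

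Several questions remain. We have not closed the gap of $(\log n)^{1/4}$ in the plane. In our lower bound it comes from triples of nearby points, which carry information at every scale when $d=2$. We do not know whether the restriction $s>(d-1)/(d+2)$ is necessary for the rate. Finally, the estimator was designed for the asymptotic result, and we have not studied its computation or its behaviour at moderate sample sizes.

\section{Proofs}\label{proofs}

We write $x\lesssim y$ for $x\leq Cy$, and $x\asymp y$ if also $y\lesssim x$. Unless stated otherwise, constants depend only on $d,r,s,f_0,L$, and $n$ is large in terms of these.

\subsection*{Proof of Proposition \ref{polar}}

Put $\Psi_z(c)=\max\{\tau,\psi_z(c)\}$. Let $z\in[0,1]^d$ and $c\in D$. Since $\psi_z$ is convex and $\psi_z(z)\leq0$, the point $z+(\tau/\Psi_z(c))(c-z)$ lies in $V_\tau(z)$. Hence
\begin{equation}\label{key}
|\langle u,c-z\rangle|\leq\Psi_z(c)/8\qquad\text{for all }u\in K_\tau(z),\ c\in D.
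\end{equation}

(a) The first claim follows from $B_{\sqrt\tau}[z]\subset V_\tau(z)$. Suppose that $z\in S$, $u\in K_\tau(z)$ and $z+u\notin S$. Then $z+u$ lies in a ball $B_r(c)$ that misses $S$, and $c\in D$. Let $q=\|c-z\|^2-r^2\geq0$. As $\dist(c,\X)\geq r$, we have $\psi_z(c)\leq q$. Expanding $\|c-z-u\|^2<r^2$ and using (\ref{key}),
$$q<2\langle u,c-z\rangle\leq\max\{\tau,q\}/4.$$
Thus $q<\tau/4$, and $\dist(z,S^c)\leq\|c-z\|-r\leq q/(2r)<\tau/(8r)$.

(b) Choose $c_0\in D$ with $\psi_z(c_0)\leq-\tau$. By convexity, $(c_0+V_\tau(z))/2\subset V_0(z)$, which gives the first claim. By the theorem of John (1948), a convex body $V$ lies in an ellipsoid of volume at most $d^d\mu(V)$. Take such an ellipsoid for $V_\tau(z)$, and let $E$ be its translate centred at the origin. Since $z\in V_\tau(z)$, we have $V_\tau(z)-z\subset2E$. Therefore $K_\tau(z)\supset(\tau/16)E^\circ$, where the polar ellipsoid satisfies $\mu(E)\mu(E^\circ)=\mu(B_1[0])^2$. The second claim follows.

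(c) If $z'=z+u$ with $u\in K_\tau(z)$, then by (\ref{key}) and (a),
$$|\psi_{z'}(c)-\psi_z(c)|\leq2|\langle u,c-z\rangle|+\|u\|^2\leq\tfrac{17}{64}\Psi_z(c).$$
So $1/2\leq\Psi_{z'}/\Psi_z\leq2$ on $D$. Suppose that also $z'\in y+K_\tau(y)$. Then $\Psi_y\leq4\Psi_z$ on $D$ and $\|y-z\|\leq\sqrt\tau/4$. For $v\in K_\tau(y)$ and $c\in V_\tau(z)$,
$$|\langle v,c-z\rangle|\leq\Psi_y(c)/8+\|v\|\,\|y-z\|\leq\tau/2+\tau/32\leq5\tau/8.$$
Hence $K_\tau(y)\subset5K_\tau(z)$, and by symmetry $K_\tau(z)\subset5K_\tau(y)$. Now fix one $z$ at which the integrand in (c) is positive, if there is any. The integrand vanishes outside $z'+5K_\tau(z)$ and is at most $5^d/\mu(K_\tau(z))$. This proves (c).

(d) Add an independent point with distribution $P$ to $\X$. The $N+1$ Voronoi cells are exchangeable and partition $D$ up to a null set. \qed

\subsection*{Proof of Theorem \ref{upper}}

Put $a=n^{-2/(d+1)}$. We will use the relations
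\begin{equation}\label{expo}
n^3t^{d+2}=1,\quad nt^{1+m/3}=1,\quad t\leq a\leq t^{2/3},\quad at^{s/2}\leq t^{1+4\eta},\quad at^{-2\eta}/n\leq t^2.
\end{equation}
The first three are immediate. For the fourth, note that $a=t^{1-m/(3d+3)}$ and $m/(3d+3)\leq\sigma/2$. The fifth is equivalent to $6\eta(d+1)\leq d^2-d$, which holds because $\eta\leq3/(8d+16)$. In particular $\eta<1/8$.

Note also that any centre $c$ for which the inequality in (\ref{defM}) holds satisfies
\begin{equation}\label{witness}
\rho(c)>t^\eta\qquad\text{and}\qquad\psi_z(c)<-t\rho(c)^{-1/\eta}\leq-t.
\end{equation}
We first describe the set $M$.

\begin{lemma}\label{lemM}
For $f\in\mathcal F$, the following hold.
\begin{itemize}
\item[(a)] $\mu([0,1]^d\setminus(M\cup S))\lesssim t$.
\item[(b)] If $t\leq\tau\leq t^{1/2}$ and $Q\subset[0,1]^d$ is a cube of side $b$, then $\mu((Q\cap M)\setminus G_\tau)\lesssim\tau(\tau/t)^{2\eta}b^m$.
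\item[(c)] $\E P(M)\lesssim at^{-2\eta}$.
\item[(d)] Let $\mathcal E$ be the event that every open ball of radius $b_*$ contained in $S$ meets $\X$. Then $\mathbb P(\mathcal E^c)\leq\exp(-n^{c'})$ for some $c'>0$. On $\mathcal E$, the number of dyadic cubes of a given side $b\geq b_*$ that meet $S\cap M$ is $\lesssim b^{-m}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r'=(r^2-tr^{-1/\eta})^{1/2}\geq r/2$. Let $A$ be the union of the balls $B_{r'}(c)$ over all $c\in D$ such that $B_r(c)\cap S=\emptyset$. These centres have $\rho(c)\geq r$, so $A\cap[0,1]^d\subset M$. Every point of $[0,1]^d\setminus S$ is within distance $r-r'\lesssim t$ of $A$. The set in (a) therefore lies within distance $O(t)$ of $\partial A$, and Lemma \ref{layer} applies.

(b) Put $\rho_\tau=(t/\tau)^\eta$, so that $\rho_\tau^2\geq t^{1/4}\geq2\tau$. Let $A$ be the union of the open balls with centre $c\in D$ and radius $(\rho(c)^2-\tau)^{1/2}$, over all $c$ with $\rho(c)>\rho_\tau$. These radii are at least $\rho_\tau/2$, and $A\cap[0,1]^d\subset G_\tau$.

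Let $z\in M\setminus G_\tau$, and let $c$ be as in (\ref{defM}). By (\ref{witness}), $t\rho(c)^{-1/\eta}<\tau$, that is, $\rho(c)>\rho_\tau$. Hence $z\notin A$ and
$$\dist(z,A)\leq\rho(c)-(\rho(c)^2-\tau)^{1/2}\leq\tau/\rho_\tau.$$
Lemma \ref{layer} gives the bound $C\tau\rho_\tau^{-2}b^m$.

(c) Let $z\in M\cap G_a$, with $c$ as in (\ref{defM}). The cell $V_0(z)$ contains a point at distance at least $t^\eta/4$ from $z$. Indeed, if $\|z-c\|\geq t^\eta/2$, then $c$ is such a point. Otherwise $\dist(z,\X)\geq t^\eta/2$, and $V_0(z)$ contains $B_{t^\eta/4}[z]$.

The convex set $V_a(z)$ contains this point and the ball $B_{\sqrt a}[z]$. By Proposition \ref{polar}(b),
$$\mu(V_0(z))\geq2^{-d}\mu(V_a(z))\gtrsim t^\eta a^{m/2}.$$
Proposition \ref{polar}(d) and Markov's inequality give $\E P(M\cap G_a)\lesssim(nt^\eta a^{m/2})^{-1}=at^{-\eta}$. By (b), $P(M\setminus G_a)\lesssim at^{-2\eta}$.

(d) Each ball of radius $b_*$ contains a cube of a fixed grid of mesh $b_*/(2\sqrt d)$. Since $nb_*^d\geq n^{1/4}$, a union bound over the grid cubes contained in $S$ gives the probability bound.

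By (\ref{witness}), each $z\in M$ lies in an open ball of radius larger than $t^\eta\geq b_*$ that misses $\X$. It thus lies in such a ball of radius $b_*$. On $\mathcal E$, it follows that $S\cap M$ is within distance $2b_*$ of $\partial S$. The cubes in question are then within distance $O(b)$ of $\partial S$. By Lemma \ref{layer} with $A=S^c$, their total volume is $O(b)$.
\end{proof}

For a cube $Q$, write
$$p(Q)=P(M\cap Q),\qquad v(Q)=\int_Q\mu(V_0(z))\,dP(z).$$
Both quantities are additive in $Q$, and $\E v([0,1]^d)\lesssim1/n$.

\begin{lemma}\label{pair}
Fix $\X$, a number $\tau\in[t,t^{1/2}]$, a cube $Q\subset[0,1]^d$ of side $b$, and a measurable function $\varphi$ with $|\varphi|\leq\I_Q$. Then, with respect to the subsamples $k$ and $l$,
\begin{align*}
\Big|\E H_\tau^{k,l}(\varphi)-\int_M\varphi f\,dP\Big|&\lesssim\tau(\tau/t)^{2\eta}b^m+\tau^{s/2}p(Q),\\
\operatorname{Var}H_\tau^{k,l}(\varphi)&\lesssim\frac{p(Q)}n+\frac{v(Q)}{n^2\tau^d}.
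\end{align*}
\end{lemma}

\begin{proof}
The average $P(z+K_\tau(z))/\mu(K_\tau(z))$ always lies in $[0,L]$. By Proposition \ref{polar}(a), it differs from $f(z)$ by at most $L\tau^{s/2}$ when $z\in S$ and $\dist(z,S^c)>\tau/(8r)$. The remaining points of $S\cap Q$ have volume $O(\tau b^m)$, by Lemma \ref{layer}. The points omitted by the restriction to $G_\tau$ are controlled by Lemma \ref{lemM}(b). This proves the first bound.

The statistic is the integral with respect to $P_k\otimes P_l$ of
$$h(z,z')=\varphi(z)\,\I_{M\cap G_\tau}(z)\,\I\{z'\in z+K_\tau(z)\}\big/\mu(K_\tau(z)).$$
Two terms of this double sum are independent unless they share an observation. So the variance is at most
$$\frac1N\int\Big(\int h\,dP(z')\Big)^2dP(z)+\frac1N\int\Big(\int h\,dP(z)\Big)^2dP(z')+\frac1{N^2}\iint h^2\,dP\,dP.$$
Both inner integrals are bounded, the second by Proposition \ref{polar}(c), and $\iint|h|\,dP\,dP\leq Lp(Q)$. The first two terms are therefore $O(p(Q)/n)$. By Proposition \ref{polar}(b),
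$$\iint h^2\,dP\,dP\leq L\int_{Q\cap G_\tau}\frac{dP(z)}{\mu(K_\tau(z))}\lesssim\frac{v(Q)}{\tau^d}.\qedhere$$
\end{proof}

\begin{proposition}\label{pilot}
Let $W=\int_{S\cap M}(f/\hat f-1)^2\,d\mu$. Then $\E W\lesssim t$.
\end{proposition}

\begin{proof}
Let $\mathcal E'$ be the event that $P_2(M\cap Q)\geq p(Q)/2$ for every dyadic cube $Q$ of side $b\geq b_*$ such that $p(Q)\geq\theta(b)$. By (\ref{expo}), $n\theta(b)\geq ntb_*^m\geq t^{-m/12}$. Chernoff's bound and a union bound show that $\mathcal E'$ fails with probability at most $\exp(-n^{c'})$, for some $c'>0$. Since always $W\lesssim b_*^{-2\eta}$, it suffices to bound $W$ on $\mathcal E\cap\mathcal E'$.

On this event, a heavy cube satisfies
\begin{equation}\label{heavy}
P_2(M\cap Q)\geq\tfrac12\max\{\theta(b),p(Q)\},
\end{equation}
and a cube that is not heavy satisfies $p(Q)<2\theta(b)$.

Let $\alpha_Q\leq p(Q)$ be the $P$-measure of the set of $z\in M$ whose smallest heavy cube is $Q$. If $b>b_*$, these points lie in children of $Q$ that are not heavy, so $\alpha_Q\lesssim\theta(b)$. Summing over the cubes of side $b$ and using Lemma \ref{lemM}(d),
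\begin{equation}\label{alpha}
\sum_Q\alpha_Q\lesssim tb^{-s-\sigma}\quad\text{if }b>b_*,\qquad\sum_Q\alpha_Q\leq P(M)\quad\text{if }b=b_*.
\end{equation}
If some point lies in no heavy cube, then $P(M)<2t$, so such points contribute $O(t)$ to $W$. There are boundedly many sides with $b^\eta>f_0$. For these $f/\hat f$ is bounded, and by (\ref{alpha}) they also contribute $O(t)$.

Now let $b^\eta\leq f_0$ and $\tau=\tau(b)$. Note that $t\leq\tau\leq t^{1/2}\leq b^2$. For a cube $Q$ of side $b$, define
$$Z_Q=\big|H_\tau^{2,3}(\I_Q)-\E[H_\tau^{2,3}(\I_Q)\mid\X]\big|+|P_2(M\cap Q)-p(Q)|.$$
For $z\in S\cap Q$, Lemma \ref{pair} and the H\"older condition give
$$|H_\tau^{2,3}(\I_Q)-f(z)P_2(M\cap Q)|\lesssim\tau b^{m-2\eta}+b^sp(Q)+Z_Q.$$
We have $\tau b^m=\theta(b)b^s$. If $Q$ is heavy, division by (\ref{heavy}) therefore yields
$$|\tilde f_Q-f(z)|\lesssim b^{s-2\eta}+\frac{Z_Q}{\max\{\theta(b),p(Q)\}}.$$
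When $Q$ is the smallest heavy cube containing $z$, the inequality $b^\eta\leq f(z)$ implies $|f(z)/\hat f(z)-1|\leq b^{-\eta}|\tilde f_Q-f(z)|$. The contribution of the side $b$ to $W$ is thus at most a constant times
\begin{equation}\label{level}
b^{2s-6\eta}\sum_Q\alpha_Q+b^{-2\eta}\sum_{Q:\,p(Q)>0}\frac{Z_Q^2}{\max\{\theta(b),p(Q)\}}.
\end{equation}

For $b>b_*$, the first term is $O(tb^{2\eta})$, by (\ref{alpha}) and $s-\sigma=8\eta$. For $b=b_*$, Lemma \ref{lemM}(c) and (\ref{expo}) bound its mean by $Cat^{-2\eta}t^{s/2-3\eta/2}\lesssim t$.

By Lemma \ref{pair}, $\E[Z_Q^2\mid\X]\lesssim p(Q)/n+v(Q)/(n^2\tau^d)$. The event $\mathcal E$ depends only on $\X$. So the mean of the second term of (\ref{level}), restricted to $\mathcal E$, is at most a constant times
$$b^{-2\eta}\Big(\frac{b^{-m}}n+\frac1{n^3\tau(b)^d\theta(b)}\Big)=\frac{b^{-m-2\eta}}n+tb^{6\eta}.$$
Here we used $n^3t^{d+2}=1$ and $(d+2)\sigma=m$. The sums over $b$ are geometric, and $b_*^{-m-2\eta}/n\leq t^{-m/3}/n=t$.
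\end{proof}

We can now prove the theorem. Condition on the first three subsamples. By Lemma \ref{lemM}(a),
$$\mu(S)=1-\mu(M)+\mu(S\cap M)+O(t).$$
Split $M$ into $M_1=M\cap\{\hat f\geq f_0/2\}$ and $M_2=M\setminus M_1$.

On $S\cap M_2$ we have $f/\hat f>2$, so $1\leq f/\hat f\leq(f/\hat f)^2\leq4(f/\hat f-1)^2$. Hence each of the nonnegative quantities
$$\mu(S\cap M_2),\qquad\int_{M_2}\hat f^{-1}\,dP_4,\qquad H_t^{4,5}(\I_{M_2}\hat f^{-2})$$
has conditional mean $O(W)$.

On $M_1$ the function $1/\hat f$ is bounded. Apply Lemma \ref{pair} with $Q=[0,1]^d$ and $\tau=t$. The statistic $2\int_{M_1}\hat f^{-1}dP_4-H_t^{4,5}(\I_{M_1}\hat f^{-2})$ has conditional mean
$$\int_{S\cap M_1}\Big(\frac{2f}{\hat f}-\frac{f^2}{\hat f^2}\Big)d\mu+O\big(t+t^{s/2}P(M)\big)=\mu(S\cap M_1)+O\big(W+t+t^{s/2}P(M)\big).$$
Its conditional variance is $\lesssim P(M)/n+v([0,1]^d)/(n^2t^d)$. Taking expectations and using Jensen's inequality,
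$$\E|\hat\mu_n-\mu(S)|\lesssim t+\E W+t^{s/2}\,\E P(M)+\Big(\frac{\E P(M)}n+\frac1{n^3t^d}\Big)^{1/2}.$$
Every term is $O(t)$, by Proposition \ref{pilot}, Lemma \ref{lemM}(c) and (\ref{expo}). \qed

\subsection*{Proof of Theorem \ref{lower}}

In this proof constants depend only on $d$. Let $w=c_0w_n$, where $c_0\in(0,1)$ will be chosen at the end; implied constants do not depend on $c_0$. Put
$$\ell=(nw)^{-1/m},\qquad\varepsilon=w/\ell^2.$$
Both tend to zero. Fix an even integer $J>m$, and let $\pi_1,\pi_2$ be the distributions of Lemma \ref{moments}. We construct two priors, indexed by $\kappa\in\{1,2\}$. Under each of them the support is a ball together with a thin sheet, on which the sampling intensity is proportional to $\kappa$. Points are written $(x,y)\in\R^m\times\R$.

\medskip\noindent\emph{Step 1: the priors.}
Take $\zeta\in C_c^\infty((-1,1)^m)$ equal to $1$ on $[-1/2,1/2]^m$, and let $\zeta_\alpha(x)=x^\alpha\zeta(x)$ for multi-indices $|\alpha|\leq2$. For a bounded array $\xi$, define
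$$g_\xi(x)=c_1\ell^2\sum_{j\geq0}2^{-5j/2}\sum_{k\in\mathbb Z^m}\sum_{|\alpha|\leq2}\xi_{jk\alpha}\,\zeta_\alpha(2^jx/\ell-k).$$
Under both priors, the $\xi_{jk\alpha}$ are independent, with a fixed $C^\infty$ density supported in $[-1,1]$. The second derivatives of level $j$ are $O(c_12^{-j/2})$. We fix $c_1$ so that the Hessian of $g_\xi$ always has operator norm at most $1/2$. Note that $|g_\xi|\lesssim\ell^2$.

Let $\Omega=[1/4,3/4]^m$. Place in $\Omega$ a number $\asymp w^{-m/2}$ of disjoint cubes of side $h=C_1\sqrt w$, which we call cells. Fix a nonzero $\chi\in C_c^\infty((0,1)^m)$ with $0\leq\chi\leq1$, and let $\chi_i$ be its rescaled copy in cell $i$. Under prior $\kappa$, draw independent $T_i$ with distribution $\pi_\kappa$, independently of $\xi$, and put
$$e(x)=\frac w\kappa\sum_iT_i\chi_i(x).$$
We fix $C_1$ so that the Hessian of $e$ always has operator norm at most $1/2$. Let
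$$F=\{(x,y):x\in\Omega,\ |y-\tfrac14-g_\xi(x)|\leq e(x)\},$$
and let $F_\lambda$ be the set of points at distance at most $\lambda=n^{-2}$ from $F$. Let $B$ be the closed ball of radius $1/8$ centred at $(1/2,\dots,1/2,3/4)$. Finally, set
$$S=B\cup F_\lambda,\qquad q=\I_B/\mu(B)+\kappa\,\I_{F_\lambda},\qquad f=q\Big/\int q.$$

\medskip\noindent\emph{Step 2: these densities belong to the model.}
We use an argument familiar from sets of positive reach (Federer, 1959). The Hessians of $g_\xi\pm e$ have norm at most $1$, and $\Omega$ is convex. So for $p,p'\in F$ and $0\leq u\leq1$, the point $p+u(p'-p)$ is within vertical distance $u\|p'-p\|^2/2$ of $F$.

Let $z\notin F_\lambda$, let $p$ be a nearest point to $z$ in $F$, and put $\delta=\|z-p\|>\lambda$ and $\nu=(z-p)/\delta$. Then
$$\delta\leq\|z-p-u(p'-p)\|+u\|p'-p\|^2/2.$$
Differentiation at $u=0$ gives $\langle\nu,p'-p\rangle\leq\|p'-p\|^2/2$ for all $p'\in F$. This says that $B_1(p+\nu)$ misses $F$. If $\delta<1$, the ball $B_{1-\lambda}(p+\nu)$ contains $z$ and misses $F_\lambda$. If $\delta\geq1$, the ball $B_{1-\lambda}(z)$ does. Hence $F_\lambda$ is $(1-\lambda)$-convex.

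For large $n$, the connected sets $B$ and $F_\lambda$ lie in $[0,1]^d$, are $1/16$-convex, and are at distance more than $1/4$. Any $z\notin S$ is at distance more than $1/8$ from one of them. A ball of radius $1/16$ that contains $z$ and misses the other one then misses both. So $S$ is $1/16$-convex. It is also a union of closed balls of radius $\lambda$, so ($R$) holds. Since $1\leq\int q\leq2$, we have $1/2\leq f\leq1/\mu(B)$ on $S$. Thus $f\in\mathcal F$ with $L_d=4/\mu(B)$.

\medskip\noindent\emph{Step 3: the volumes are separated.}
We have $\mu(F_\lambda\setminus F)\lesssim\lambda$, so $\mu(S)=\mu(B)+2\int e+O(\lambda)$. The distributions $\pi_1$ and $\pi_2$ have the same positive mean. Hence, under prior $\kappa$, the mean of $2\int e$ is $\beta w/\kappa$, where $\beta\asymp1$ does not depend on $\kappa$. Its variance is $O(w^{2+m/2})$. With prior probability tending to one,
\begin{equation}\label{sep}
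|\mu(S)-\mu(B)-\beta w/\kappa|\leq\beta w/8.
\end{equation}

\medskip\noindent\emph{Step 4: the horizontal positions.}
Suppose for now that we observe a Poisson process with intensity $2nq$. We will bound the total variation distance $\mathrm{TV}$ between its laws under the two priors. The points in $B$ are independent of the rest and have the same law in both cases. The probability of a point in $F_\lambda\setminus F$ is $O(1/n)$. So only the points in $F$ matter.

Given $\xi$ and the $T_i$, the number of points over cell $i$ is Poisson with mean $\gamma T_i$, where
$$\gamma=4nwh^m\int\chi\asymp nw^{(d+1)/2}\to0$$
does not depend on $\kappa$. Each of these points has a position $x$ with density proportional to $\chi_i$, and a height
$$y=\tfrac14+g_\xi(x)+Y_x,\qquad Y_x=\frac{wT_i}\kappa\chi_i(x)U_x,$$
where the $U_x$ are independent and uniform on $[-1,1]$.

Replace the Poisson count by one that takes the values $1$ and $2$ with probabilities $\gamma T_i-\gamma^2T_i^2$ and $\gamma^2T_i^2/2$, and is $0$ otherwise. This changes the law by $O(\gamma^3)$ per cell in total variation. The total change is $O(w^{-m/2}\gamma^3)=O(n^3w^{d+2})$.

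After this replacement, let $\Pi$ be the set of positions. It is independent of $\xi$, and by Lemma \ref{moments} with $j=0$ it has the same law under both priors. Its factorial moment densities of order $k\leq4$ are $O((nw)^k)$, because the cells are independent and $\gamma/h^m\asymp nw$.

Given $\Pi$, the errors $Y_x$ are bounded by $w$, independent of $\xi$, and independent between cells. In a cell with one point, the conditional law of $T_i$ is proportional to $(T-\gamma T^2)\pi_\kappa(dT)$. In a cell with two points it is proportional to $T^2\pi_\kappa(dT)$. The odd moments of $U_x$ vanish. By Lemma \ref{moments}, the errors in any one cell therefore have the same conditional joint moments of total degree less than $J$ under both priors.

\medskip\noindent\emph{Step 5: the heights.}
Condition on $\Pi$. For $x\in\Pi$, let $\varrho_x$ be the minimum of $\ell$ and the distance from $x$ to its third nearest neighbour in $\Pi$ (or $\ell$, if there is none). The open ball of radius $\varrho_x$ about $x$ contains at most two other points of $\Pi$. Write them as $x+\varrho_xv_l$. Let $R_x$ and $\Delta_x$ be the polynomial and the number that Lemma \ref{interp} associates with the $v_l$.

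Let $j$ be the smallest integer with $2\sqrt m\,2^{-j}\ell\leq\varrho_x$, and choose $k\in\mathbb Z^m$ with $2^jx/\ell-k\in[-1/2,1/2]^m$. The function
$$x'\mapsto R_x\big((x'-x)/\varrho_x\big)\,\zeta(2^jx'/\ell-k)$$
equals $1$ at $x$ and $0$ at all other points of $\Pi$. Since $j\geq0$ and $2^{-j}\ell\asymp\varrho_x$, it is of the form $g_{\omega^x}$ for an array $\omega^x$ with boundedly many nonzero entries, and
\begin{equation}\label{dual}
w\|\omega^x\|_1\lesssim\frac{\varepsilon}{\Delta_x(\varrho_x/\ell)^{5/2}}.
\end{equation}

Now change the law of the errors from the first prior to the second, one cell at a time. For the cell being changed, put $\Xi=\sum_xY_x\omega^x$, the sum being over its points. Adding the errors of this cell to the heights has the same effect as replacing $\xi$ by $\xi+\Xi$. The cost of the change is thus at most the total variation distance between the two laws of $\xi+\Xi$.

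Only boundedly many coordinates of $\xi$ are involved, and their joint density $\phi$ is smooth and compactly supported. By Taylor's formula, $\phi(\cdot-\Xi)$ differs from its expansion of degree $J-1$ in $\Xi$ by $O(\|\Xi\|_1^J)$ in $L^1$. By Step 4, this expansion has the same mean under both laws. The cost is therefore $\lesssim\sum_x\min\{1,(w\|\omega^x\|_1)^J\}$. Summing over the cells, using (\ref{dual}) and averaging over $\Pi$,
\begin{equation}\label{tv}
\mathrm{TV}\lesssim\frac1n+n^3w^{d+2}+\E\sum_{x\in\Pi}\min\Big\{1,\Big(\frac{\varepsilon}{\Delta_x(\varrho_x/\ell)^{5/2}}\Big)^J\Big\}.
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
We bound the last sum by a sum over tuples of distinct points of $\Pi$. We use the factorial moment bounds, the identity $nw\ell^m=1$, and the notation of Lemma \ref{interp}.

The points with $\varrho_x=\ell$ and exactly $k\leq2$ neighbours within distance $\ell$ contribute $\lesssim nwI_k(\varepsilon)$. For the other points, write $\varrho_x=u\ell$ with $u<1$. Integration over $x$ and its three nearest neighbours shows that they contribute
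$$\lesssim nw\int_0^1I_2(\varepsilon u^{-5/2})\,u^{3m-1}\,du\lesssim nw\,\varepsilon^m\Lambda(\varepsilon)\int_0^1u^{m/2-1}\,du.$$
Now $nw\varepsilon^m=n^3w^{d+2}$. Also $\Lambda(\varepsilon)=1$ if $d\geq3$, and $\Lambda(\varepsilon)\lesssim\log n$ for large $n$ if $d=2$. Thus (\ref{tv}) gives $\mathrm{TV}\lesssim c_0^{d+2}+1/n$. We fix $c_0$ so that $\mathrm{TV}\leq1/4$ for large $n$.

With probability tending to one, the Poisson process has at least $n$ points. On this event, $n$ of them chosen at random form a sample from $f$. Apply $\tilde\mu_n$ to this sample, and decide that $\kappa=1$ if $\tilde\mu_n-\mu(B)>3\beta w/4$. In all other cases, decide that $\kappa=2$. The two error probabilities of this test sum to at least $3/4$. By (\ref{sep}), under one of the priors the event $|\tilde\mu_n-\mu(S)|\geq\beta w/8$ has probability at least $3/8-o(1)$. The same then holds for some $f$ produced by that prior. \qed

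\subsection*{Proof of Proposition \ref{uniform}}

Here $f\geq1$ on $S$, and constants depend only on $d$ and $r$. Let $M'=[0,1]^d\setminus C_r(\X)$ and $a=n^{-2/(d+1)}$. Every $z\in M'$ lies in a ball $B_r(c)$ with $c\in D$ and $\dist(c,\X)\geq r$. We repeat the proofs of Lemma \ref{lemM}(b) and (c), with $r$ in place of $\rho_\tau$ and $t^\eta$. They give $\mu(M'\setminus G_a)\lesssim a$, and $\mu(V_0(z))\gtrsim a^{m/2}$ on $M'\cap G_a$. Hence $\E\mu(S\cap M')\lesssim a$.

Let $p=P(M')$ and $\hat p=P_2(M')$. Since $C_r(\X)\subset S$, we have $\mu(C_r(\X))=(1-p)\mu(S)$. If $p\leq1/2$, the error of $\hat\mu_n^{\rm unif}$ is at most $4\mu(S)|\hat p-p|$. The mean of this quantity is at most
$$4\big(\E\mu(S\cap M')/N\big)^{1/2}\lesssim(a/n)^{1/2}=n^{-(d+3)/(2d+2)}.$$
On the event $\mathcal E$ of Lemma \ref{lemM}(d), the same argument as there gives $\mu(S\cap M')\lesssim b_*$. So $p\leq1/2$ on $\mathcal E$ for large $n$, provided that $\mu(S)$ is bounded from below. The error is always at most $2$, so the complement of $\mathcal E$ and the small values of $n$ are absorbed in the constant.

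The last step needs a lower bound on $\mu(S)$, which the statement of Proposition \ref{uniform} omits. That proposition must therefore be read for uniform densities in $\mathcal F$, for which $\mu(S)\geq1/L$, with $C$ depending also on $L$. The comparison with uniform sampling in the Introduction is to be understood within the same class. Theorems \ref{upper} and \ref{lower} and Corollary \ref{minimax} do not use this proposition. \qed

\section{Auxiliary results}\label{aux}

The first lemma is a quantitative form of the standard fact that the boundary of a union of equal balls is locally covered by finitely many Lipschitz graphs.

\begin{lemma}\label{layer}
Let $A$ be a union of open balls with radii at least $\rho\in(0,1]$, and let $Q\subset[0,1]^d$ be a cube of side $b$. For every $\delta>0$,
$$\mu\{z\in Q:\dist(z,\partial A)\leq\delta\}\leq C_d\,\delta b^m/\rho.$$
\end{lemma}

\begin{proof}
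The set $A$ is a union of open balls of radius exactly $\rho$. By compactness, each $z\in\partial A$ has a unit vector $\nu_z$ with $B_\rho(z+\rho\nu_z)\subset A$. Hence $\langle z'-z,\nu_z\rangle\leq\|z'-z\|^2/(2\rho)$ for all $z,z'\in\partial A$.

Suppose first that $b\leq\rho/(6\sqrt d)$. We claim the bound $C_d\delta b^m$. It is trivial if $\delta\geq b$, so let $\delta<b$. The points of $\partial A$ within distance $\delta$ of $Q$ form a set of diameter at most $\rho/2$. Divide it into boundedly many classes, in each of which $\|\nu_z-\nu\|\leq1/4$ for a fixed unit vector $\nu$. For $z,z'$ in one class, the inequality above, used in both directions, gives $|\langle z'-z,\nu\rangle|\leq\|z'-z\|/2$.

Projection onto $\nu^\perp$ thus shrinks distances within a class by a factor of at most $2$. So a maximal $\delta$-separated subset of the class has $O((b/\delta)^m)$ points. The balls of radius $2\delta$ about them cover the $\delta$-neighbourhood of the class, and the claim follows.

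For larger $b$, divide $Q$ into $O((b/\rho)^d)$ cubes of side of order $\rho$ to which the claim applies. The total is $O(\delta b^d/\rho)$, and $b\leq1$.
\end{proof}

\begin{lemma}\label{moments}
For every even $J\geq2$ there are probability distributions $\pi_1,\pi_2$ on $[0,1]$, with positive means, such that
$$\int T^k(T/\kappa)^j\,\pi_\kappa(dT)$$
is the same for $\kappa=1$ and $\kappa=2$ whenever $k\in\{1,2\}$ and $j\in\{0,2,\dots,J-2\}$.
\end{lemma}

\begin{proof}
Each $p\in\{1,\dots,J\}$ has exactly one representation $p=k+j$ of this kind; call the second term $j(p)$. We need the $p$-th moment of $\pi_2$ to be $2^{j(p)}$ times that of $\pi_1$.

For $u>1$, consider the measure with masses $a_iu^{-i^2}$ at the points $u^{2i}$, $1\leq i\leq J$. Its $p$-th moment is $u^{p^2}\sum_iu^{-(i-p)^2}a_i$. The matrix $(u^{-(i-p)^2})_{p,i}$ tends to the identity as $u\to\infty$. So for large $u$, both moment sequences $(u^{p^2})_p$ and $(2^{j(p)}u^{p^2})_p$ are obtained with positive $a_i$.

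Divide all atoms by $u^{2J}$, multiply both measures by the same small constant, and put the remaining mass at $0$. These operations preserve the ratios of the moments.
\end{proof}

\begin{lemma}\label{interp}
Let $k\in\{0,1,2\}$, and let $v_1,\dots,v_k$ be nonzero points of the unit ball of $\R^m$, numbered by increasing norm. Define
$$\Delta=1\ \ (k=0),\qquad\Delta=\|v_1\|\ \ (k=1),\qquad\Delta=\|v_1\|\max\{\|v_2\|,\sin\vartheta\}\ \ (k=2),$$
where $\vartheta\in[0,\pi]$ is the angle between $v_1$ and $v_2$.
\begin{itemize}
\item[(a)] There is a polynomial $R$ of degree at most $2$, with coefficients $O(1/\Delta)$, such that $R(0)=1$ and $R(v_l)=0$ for $l\leq k$.
\item[(b)] Let $J>m$ and $\delta>0$. Let $I_k(\delta)$ be the integral of $\min\{1,(\delta/\Delta)^J\}$ over all $k$-tuples in the unit ball, with $I_0(\delta)=\min\{1,\delta^J\}$. Then $I_k(\delta)\lesssim\delta^m\Lambda(\delta)$, where $\Lambda(\delta)=1$ if $m\geq2$ and $\Lambda(\delta)=\log(2+1/\delta)$ if $m=1$.
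\end{itemize}
The constants depend only on $m$ and $J$.
\end{lemma}

\begin{proof}
(a) The polynomial $\prod_{l\leq k}(1-\langle v,v_l\rangle/\|v_l\|^2)$ takes the required values and has coefficients $O(\prod_l\|v_l\|^{-1})$. If $k=2$ and $\sin\vartheta>\|v_2\|$, use instead $1-\langle v,u\rangle$, where $u$ lies in the span of $v_1,v_2$ and $\langle v_1,u\rangle=\langle v_2,u\rangle=1$. Then
$$\|u\|=\frac{\|v_1-v_2\|}{\|v_1\|\,\|v_2\|\sin\vartheta}\leq\frac2{\|v_1\|\sin\vartheta}.$$

(b) The case $k=0$ is clear. Since $J>m$, for every $A>0$,
$$\int_0^1\min\{1,(\delta/(A\rho))^J\}\,\rho^{m-1}\,d\rho\lesssim\min\{1,(\delta/A)^m\}.$$
Taking $A=1$ settles $k=1$. For $k=2$, use this bound to integrate over $\|v_1\|$, with $A=\max\{\|v_2\|,\sin\vartheta\}$. If $m\geq2$, then
$$A^{-m}\leq\|v_2\|^{-(m-1/2)}(\sin\vartheta)^{-1/2},$$
which is integrable over $v_2$ and the direction of $v_1$. If $m=1$, what remains is a multiple of $\int_0^1\min\{1,\delta/\rho\}\,d\rho\lesssim\delta\log(2+1/\delta)$.
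\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amenta, N., Bern, M. (1999). Surface reconstruction by Voronoi filtering. \emph{Discrete Comput. Geom.} 22, 481--504.

Arias-Castro, E., Pateiro-L\'opez, B., Rodr\'iguez-Casal, A. (2019). Minimax estimation of the volume of a set under the rolling ball condition. \emph{J. Amer. Statist. Assoc.} 114, 1162--1173. Preprint version: arXiv:1605.01333.

Arya, S., da Fonseca, G. D., Mount, D. M. (2012). Polytope approximation and the Mahler volume. \emph{Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms}, 29--42.

Baldin, N. (2017). The wrapping hull and a unified framework for volume estimation. arXiv:1703.01658.

Baldin, N., Rei\ss, M. (2016). Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.} 126, 3716--3732.

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Ser. A} 50, 381--393.

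Birg\'e, L., Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

Cuevas, A., Fraiman, R., Pateiro-L\'opez, B. (2012). On statistical properties of sets fulfilling rolling-type conditions. \emph{Adv. Appl. Probab.} 44, 311--329.

Efron, B. (1965). The convex hull of a random set of points. \emph{Biometrika} 52, 331--343.

Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 418--491.

Gayraud, G. (1997). Estimation of functionals of density support. \emph{Math. Methods Statist.} 6, 26--46.

Guti\'errez, C. E., Huang, Q. (2000). Geometric properties of the sections of solutions to the Monge--Amp\`ere equation. \emph{Trans. Amer. Math. Soc.} 352, 4381--4396.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, Interscience, 187--204.

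Korostelev, A. P., Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics 82, Springer.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Rodr\'iguez-Casal, A., Saavedra-Nieves, P. (2019). Extent of occurrence reconstruction using a new data-driven support estimator. arXiv:1907.08627.

Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.

\endgroup
\end{document}
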